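\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
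\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Signed-Set Local Search and an Inverse-Logarithmic Gain\\
for Matroid Edge Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We want a matroid basis whose vertices cover as much edge weight as possible.
Linear programming gives the ratio $3/4$. Rezazadeh rounds a semidefinite point
of covariance rank $d$ with factor $3/4+1/(4d)$, so the gain guaranteed on $n$
vertices is $1/(4(n-1))$. We give a deterministic polynomial-time algorithm with
ratio $3/4+\Omega(1/\log r)$ for every weighted graph and every matroid of rank
$r$. It needs only an independence oracle. For every integer $k\ge1$, the same
method reaches the fixed ratio $3/4+\Omega(1/k^3)$ in time $2^{O(r^{1/k})}$ times
a polynomial. The dependence on covariance rank also improves. Given a lifted
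point, we either round it with factor $3/4+\Omega(1/\min\{\sqrt d,\log r\})$ or
separate it from the moments of bases. The algorithm is a local search in the base
polytope whose moves come from random walks on the graph. It also improves the
ratio $1/2$ for Max-Cut over matroid bases by the same orders. The constants are
small, and we prove no matching hardness result.
\end{abstract}

\section{Introduction and scope}
An edge is covered when at least one of its endpoints is chosen. Given a weighted
graph on $n$ vertices and a matroid of rank $r$ on those vertices, we look for an
independent set $S$ of maximum covered weight $f(S)$. Call this maximum $\OPT$. A
linear program followed by pipage rounding achieves
$\frac34\OPT$~\cite{AS04,CCPV11,HS23}.

We ask how far above $3/4$ one can get with no assumption on the graph or the
matroid. Rezazadeh~\cite[Theorem~4.1]{Rez26a} takes a feasible point $(x,Y)$ of a
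semidefinite lift, with objective value $U(x,Y)$, and finds a basis satisfying
\begin{equation}\label{eq:old}
 f(S)\ge\left(\frac34+\frac1{4d}\right)U(x,Y),
 \qquad d=\rank(Y-xx^\top)\ge1.
\end{equation}
The general bound $d\le n-1$ gives a gain of $1/(4(n-1))$. The same paper shows
that \eqref{eq:old} is sharp for that lift. A larger gain must therefore be
measured against a better upper bound.

We compare directly with an optimal basis. When the ratio $3/4$ is nearly tight,
the relevant edges lie on at most $4r$ vertices, and the optimal basis cuts almost
all of them. Random walks produce a short list of vertex regions, each with a
proposed bipartition. A local move pushes one region toward its proposal. The
matroid then forces compensating changes elsewhere. Our main estimate shows that,
averaged over suitable regions, these changes cost about two thirds of what the
moves gain, at most.

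\subsection{The guarantees and their limits}
Throughout, $\log$ has base two. For an absolute constant $c>0$, we find in
deterministic polynomial time a basis with
\begin{equation}\label{eq:intro-a}
 f(S)\ge\left(\frac34+\frac{c}{\log 2r}\right)\OPT.
\end{equation}
A longer list makes the gain independent of the instance. For each integer
$k\ge1$, time $2^{O(r^{1/k})}$ times a polynomial suffices for
\begin{equation}\label{eq:intro-b}
 f(S)\ge\left(\frac34+\frac{c}{k^3}\right)\OPT.
\end{equation}
For a supplied rational lifted point, a polynomial-time procedure returns either a
valid linear inequality that the point violates or a basis with
\begin{equation}\label{eq:intro-c}
 f(S)\ge\left(\frac34+\frac{c}{\min\{\sqrt d,\log 2r\}}\right)U(x,Y).
\end{equation}
The sharp examples for \eqref{eq:old} show that the first outcome cannot be
dropped.

These improvements are asymptotic. Our proofs give $c=10^{-16}$, which we have not
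optimized, so \eqref{eq:old} remains numerically better for moderate $d$. We do
not claim that the order $1/\log r$ is best possible.

\subsection{Relation to established methods}
The closest results are \eqref{eq:old} and a companion paper~\cite{Rez26b}. The
factor in the latter depends on the adjacency spectrum and does not exceed $3/4$
in the worst case. For uniform matroids, a ratio of $0.92$ is known~\cite{Man19}.
For general matroids, there is a $(1-\eps)$-approximation in time
$(2/\eps)^{O(r)}n^{O(1)}$~\cite{Sel23}, which is exponential in the rank.
Makarychev, Pittu, and Vakilian~\cite{MPV25} obtain $1/2$ for Max-Cut over matroid
bases. For neither problem do we know an earlier inverse-logarithmic gain in
polynomial time, or a fixed gain in subexponential time, for all matroids.

Several ingredients are known. Our exchange lemma is a fractional, two-sided form
of the theorem of Greene and Magnanti~\cite{GM75}, whose version for overlapping
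sets is due to Lee, Sviridenko, and Vondr\'ak~\cite{LSV10}. Searching with a
modified objective is non-oblivious local search~\cite{KMSV98}. Linearizing a
convex term is the basic step of the concave--convex procedure~\cite{YR03}. Walk
parities and signed level sets are established tools for nearly bipartite
graphs~\cite{GR99,Tre12,KS11}. The entropy estimate in Lemma~\ref{lem:short}
follows Benjamini, Duminil-Copin, Kozma, and Yadin~\cite{BDKY15}.
Lemma~\ref{lem:long} adapts the decomposition and subspace enumeration of Arora,
Barak, and Steurer~\cite{ABS15}. Section~\ref{sec:rank} searches a net in a few
directions, as do~\cite{Vav92,Rez26b}.

The main new step is Proposition~\ref{prop:search}. It turns a list that describes
a nearly perfect cut only region by region into a gain under an arbitrary matroid.
The algorithm never has to learn which entries of the list are correct.

Section~\ref{sec:def} splits the objective into concave and convex parts.
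Section~\ref{sec:exchange} proves the exchange lemma. Section~\ref{sec:main}
proves \eqref{eq:intro-a} and \eqref{eq:intro-b}, and Section~\ref{sec:rank}
proves \eqref{eq:intro-c}.

\section{Definitions and the split objective}\label{sec:def}
Coverage and cut functions differ, up to scale, by a linear term. We treat them
together and then collect the subroutines that we need.

\subsection{Matroids and quadratic objectives}
Let $M$ be a matroid on $V$, given by an independence oracle. Put $n=|V|$, let
$\rho$ be the rank function, and assume $r=\rho(V)\ge1$. The base polytope $B(M)$
is the convex hull of the indicators $\one_B$ of the bases. We write $\one$ for
the all-ones vector and $\circ$ for the coordinatewise product.

Let $(V,H)$ be a simple graph with positive rational weights $w_e$ of total $W>0$.
The set of edges with exactly one endpoint in $S$ is $\partial S$, and
$\cut(S)=w(\partial S)$. For $\ell\in\Q^V$, define
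\[
 F(z)=\ell^\top z-\sum_{uv\in H}w_{uv}z_uz_v.
\]
A function evaluated at a set means its value at the indicator vector. If $\ell$
is the vector of weighted degrees, then $F(S)=f(S)$. If $\ell$ is half of that
vector, then $F(S)=\cut(S)/2$. Since $f$ is monotone, some basis attains $\OPT$.

Fix an orientation of each edge. For $e=(u,v)$, put
\[
 s_e(z)=z_u+z_v,\qquad t_e(z)=z_u-z_v.
\]
Vectors indexed by edges carry the inner product $\ip{y}{y'}=\sum_ew_ey_ey'_e$.
Since $4z_uz_v=s_e^2-t_e^2$, we have
\begin{equation}\label{eq:split}
 F(z)=G(z)+\tfrac14\|t(z)\|^2,
 \qquad\text{where }G(z)=\ell^\top z-\tfrac14\|s(z)\|^2.
\end{equation}
The function $G$ is concave. For a basis $B$,
\begin{equation}\label{eq:GB}
 \|t(\one_B)\|^2=\cut(B),\qquad G(B)=F(B)-\tfrac14\cut(B).
\end{equation}
For coverage, $\cut(B)\le f(B)$, so maximizing $G$ already gives the ratio $3/4$.
Our task is to recover part of the missing term $\frac14\cut(B)$.

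\subsection{Three standard subroutines}
An \emph{$\eta$-maximizer} of a function is a point of $B(M)$ whose value is
within $\eta$ of the maximum over $B(M)$.

\begin{lemma}\label{lem:tools}
The following tasks have deterministic algorithms.
\begin{enumerate}[label=(\roman*)]
\item Given $z$ as a rational convex combination of bases, find a basis $S$ with
$F(S)\ge F(z)$ in polynomial time.
\item Given $0<\eta\le W$, find an $\eta$-maximizer of $G$ plus a rational affine
function, using $O(W/\eta)$ runs of the greedy algorithm. The output is a convex
combination of bases with common denominator $O(W^2/\eta^2)$.
\item Fix $\kappa>0$. In a rational $m$-dimensional subspace with a rational inner
product, list $2^{O(m)}$ rational points such that every vector of norm at most $R$
is within $\kappa R$ of one of them. Here $R^2$ is rational, and the time is
$2^{O(m)}$ times a polynomial.
\end{enumerate}
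\end{lemma}
\begin{proof}
(i) This is exchange rounding; see~\cite{CCPV11} and \cite[Lemma~3.1]{Rez26a}. It
uses only convexity of $F$ along the directions $\one_{\{u\}}-\one_{\{v\}}$, which
holds for every $\ell$.

(ii) Use the Frank--Wolfe method with step sizes $2/(j+2)$. Its error after
$j\ge1$ steps is at most $2C/(j+2)$, where $C$ is the curvature
constant~\cite[Theorem~1]{Jag13}. Here
$C=\frac12\max_{z,z'\in B(M)}\|s(z-z')\|^2\le2W$. The $j$th iterate gives weight
$2i/(j(j+1))$ to the $i$th greedy basis.

(iii) For $m\ge1$, take a rational orthogonal basis whose vectors have lengths
between $\kappa R/(2\sqrt m)$ and $\kappa R/\sqrt m$. Rounding coefficients toward
zero moves a vector by at most $\kappa R$. For a vector of norm at most $R$, the
resulting integers have absolute sum at most $2m/\kappa$. There are $2^{O(m)}$
such integer vectors.
\end{proof}

\section{Exchanging along a fractional partition}\label{sec:exchange}
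We will move a region $K_i$ at least halfway toward a target basis. The next lemma
supplies compensating changes $\theta_i$ that keep the point feasible. They also
point toward the target, and no coordinate is overused on average.

We use the following facts of Edmonds~\cite{Edm70}. For a submodular function
$\psi$ on the subsets of $Z$ with $\psi(\varnothing)=0$, the polytope
\[
 B(\psi)=\{y\in\R^Z:\ y(Z)=\psi(Z),\ y(X)\le\psi(X)\text{ for all }X\subseteq Z\}
\]
is nonempty. It is the base polytope when $\psi$ is a matroid rank function.
Moreover, $B(\sum_i\lambda_i\psi_i)=\sum_i\lambda_iB(\psi_i)$ for positive
$\lambda_i$.

\begin{lemma}[Two-sided fractional exchange]\label{lem:exchange}
Let $x\in B(M)$, let $B$ be a basis, and put $h=\one_B-x$. Let finitely many sets
$K_i\subseteq V$ and weights $\lambda_i>0$ satisfy
$\sum_i\lambda_i\one_{K_i}=\one$. Then there are $\theta_i\in[0,1]^V$ with
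$\sum_i\lambda_i\theta_i=\one$ such that
\[
 x+\tfrac12(\one_{K_i}+\theta_i)\circ h\in B(M)\qquad\text{for every }i.
\]
\end{lemma}
\begin{proof}
First suppose that $x=\one_A$ for a basis $A$. Put $X_i=K_i\cap(A\setminus B)$. For
$C\subseteq B\setminus A$ and $X\subseteq A\setminus B$, define
\[
 \psi_C(X)=\rho\bigl(C\cup(A\setminus X)\bigr)-r+|X|.
\]
Then $\rho_i(C)=\psi_C(X_i)$ is the rank function of the contraction
$M/(A\setminus X_i)$ restricted to $B\setminus A$. This matroid has rank $|X_i|$,
and each of its bases completes $A\setminus X_i$ to a basis of $M$.

For fixed $C$, the function $\psi_C$ is submodular, with $\psi_C(\varnothing)=0$
and $\psi_C(A\setminus B)=|C|$. Any $p\in B(\psi_C)$ therefore gives
\[
 \sum_i\lambda_i\rho_i(C)\ge\sum_i\lambda_ip(X_i)=p(A\setminus B)=|C|.
\]
Equality holds for $C=B\setminus A$, because
$\sum_i\lambda_i|X_i|=|A\setminus B|$. Hence
$\one_{B\setminus A}\in B(\sum_i\lambda_i\rho_i)$. We obtain $y_i\in B(\rho_i)$
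with
\[
 \sum_i\lambda_iy_i=\one_{B\setminus A},\qquad
 \one_A-\one_{K_i\cap(A\setminus B)}+y_i\in B(M).
\]
Apply this conclusion to the bases $V\setminus A$ and $V\setminus B$ of the dual
matroid, and take complements. It gives $y'_i\in[0,1]^{A\setminus B}$ with
\[
 \sum_i\lambda_iy'_i=\one_{A\setminus B},\qquad
 \one_A+\one_{K_i\cap(B\setminus A)}-y'_i\in B(M).
\]
Put $g_i=y_i-y'_i$ and average the two feasible points. Each coordinate of $g_i$
lies between zero and that of $h$, and
\begin{equation}\label{eq:gi}
 \sum_i\lambda_ig_i=h,\qquad x+\tfrac12(\one_{K_i}\circ h+g_i)\in B(M).
\end{equation}

For general $x$, average these vectors over a convex decomposition of $x$ into
bases $A$. This preserves \eqref{eq:gi}. Every $\one_B-\one_A$ is nonnegative on
$B$ and nonpositive elsewhere, so $g_i$ still lies between zero and $h$. Set
$\theta_i(v)=g_i(v)/h_v$ when $h_v\ne0$, and $\theta_i(v)=\one_{K_i}(v)$
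otherwise.
\end{proof}

\section{The approximation theorem}\label{sec:main}
Both guarantees come from one local search, run with two different lists. After
stating them, we analyze the search and then construct the lists.

\begin{theorem}[Universal gains over $3/4$]\label{thm:main}
Let $c=10^{-16}$. Weighted edge coverage under a matroid of rank $r$, given by an
independence oracle, has deterministic algorithms with the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item The ratio is $3/4+c/\log 2r$, and the time is polynomial in the input length.
\item For any integer $k\ge1$, the ratio is $3/4+c/k^3$, and the time is
$2^{O(r^{1/k})}$ times a polynomial in $k$ and the input length.
\end{enumerate}
\end{theorem}

\subsection{The algorithm}
The property that we need from a list concerns only a graph. Let $(V_0,H_0)$ be a
weighted graph with total edge weight $W_0$.

\begin{definition}[Complete lists]\label{def:list}
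A \emph{signed set} is a vector $q\in\{0,\pm1\}^{V_0}$. Given
$\sigma\in\{\pm1\}^{V_0}$, call an edge $uv\in H_0$ \emph{defective} if
$\sigma_u=\sigma_v$. Say that $q$ \emph{captures} $uv$ if the edge is not defective
and $q$ agrees with $\sigma$ at both endpoints. A list $\cL$ of signed sets is
\emph{$\delta$-complete} if, for every $\sigma$ with defective weight at most
$\delta W_0$, there are $\lambda_q\ge0$ such that
\[
 \sum_{q\in\cL}\lambda_q|q_v|\le1\quad(v\in V_0),\qquad
 \sum_{q\in\cL}\lambda_q\,w(\{e:q\text{ captures }e\})\ge0.99\,W_0.
\]
\end{definition}

The weights $\lambda_q$ depend on $\sigma$ and appear only in the analysis. When
$W_0=0$, every list is complete.

The search uses the potential
\[
 \Psi(z)=G(z)+\tfrac3{16}\|t(z)\|^2=F(z)-\tfrac1{16}\|t(z)\|^2.
\]
For a signed set $q$ on a subgraph $(V_0,H_0)$, define $o(q)\in\{0,\pm1\}^H$ as
follows. Put $o(q)_e=q_u$ if $e=(u,v)\in H_0$ and $q_u=-q_v$, and put $o(q)_e=0$
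otherwise.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: signed-set local search with accuracy $\eta\in(0,W]$}
\begin{enumerate}[leftmargin=1.7em]
\item Compute an $\eta$-maximizer $x^0$ of $G$. Let $(V_0,H_0)$ be the subgraph
induced by $V_0=\{v:1/4\le x^0_v\le3/4\}$. Set $x=x^0$.
\item Build a list $\cL$ of signed sets for $(V_0,H_0)$, and add the zero vector.
\item For every $q\in\cL$, compute an $\eta$-maximizer $z^q$ of
\[
 z\longmapsto\Psi(z)-\tfrac3{16}\bigl\|t(z-x)-\tfrac12o(q)\bigr\|^2.
\]
If some $q$ has $\Psi(z^q)>\Psi(x)+\eta$, set $x=z^q$ and repeat this step.
\item Round whichever of $x^0$ and $x$ has the larger value of $F$.
\end{enumerate}
\end{minipage}}
\medskip

The coordinates of $x^0$ sum to $r$, so $|V_0|\le4r$. The objective in Step~3 is
$G$ plus an affine function. Thus Lemma~\ref{lem:tools}(ii) applies, and it keeps
the denominators of all iterates bounded. Let $G^\star=\max_{B(M)}G$. The potential
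starts at $G^\star-\eta$ or above and never exceeds $G^\star+W$. There are
consequently at most $W/\eta+1$ updates. Apart from Step~2, the time is polynomial
in the input length, $|\cL|$, and $W/\eta$.

\begin{proposition}[Gain from a complete list]\label{prop:search}
Let $0<\eps\le10^{-8}$, and suppose that $\cL$ is $1000\eps$-complete. The basis
$S$ returned by Algorithm~1 satisfies
\[
 F(S)\ge G(B)+\eps\cut(B)-5n\eta\qquad\text{for every basis }B.
\]
\end{proposition}

The proof occupies the next two subsections. Fix $B$, and let $x$ be the final
iterate. If $\eps\cut(B)<4n\eta$, the claim follows from
$F(S)\ge G(x^0)\ge G(B)-\eta$. Otherwise, scale $\ell$, $w$, and $\eta$ by a common
factor so that $\cut(B)=1$. It then suffices to derive a contradiction from
\begin{equation}\label{eq:fail}
 \cut(B)=1,\qquad 4n\eta\le\eps,\qquad \max\{F(x^0),F(x)\}<G(B)+\eps.
\end{equation}

\subsection{A failed run stays near one half}
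Define $D(z)\ge0$ by
\[
 D(z)^2=\|s(z-\one_B)\|^2+\|t(z)\|^2.
\]
Per unit weight, an edge $uv\in\partial B$ contributes
\begin{equation}\label{eq:edgeD}
 (z_u+z_v-1)^2+(z_u-z_v)^2=2(z_u-\tfrac12)^2+2(z_v-\tfrac12)^2.
\end{equation}
Thus a small value of $D$ places the endpoints of most cut edges near $1/2$.

\begin{lemma}\label{lem:half}
Under \eqref{eq:fail}, both $D(x^0)^2$ and $D(x)^2$ are at most $64\eps$.
Furthermore, $w(H_0\mathbin{\triangle}\partial B)\le512\eps$.
\end{lemma}
\begin{proof}
For $z\in\{x^0,x\}$, monotonicity of the potential gives
\[
 G^\star-\eta\le\Psi(z)\le F(z)<G(B)+\eps\le G^\star+\eps.
\]
Hence $\|t(z)\|^2=16(F(z)-\Psi(z))\le16(\eps+\eta)$. It follows that
\[
 G(z)\ge G^\star-3\eps-4\eta,\qquad G(B)\ge G^\star-\eps-\eta.
\]
At the midpoint of $z$ and $\one_B$,
\[
 G^\star\ge G\Bigl(\frac{z+\one_B}2\Bigr)
 =\frac{G(z)+G(B)}2+\frac1{16}\|s(z-\one_B)\|^2.
\]
So $\|s(z-\one_B)\|^2\le32\eps+40\eta$, and $D(z)^2\le48\eps+56\eta\le64\eps$.

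An edge of $\partial B\setminus H_0$ has an endpoint with $|x^0_v-1/2|>1/4$. By
\eqref{eq:edgeD}, it contributes at least $w_e/8$ to $D(x^0)^2$. An edge of
$H_0\setminus\partial B$ has $s_e(x^0)\in[1/2,3/2]$ and $s_e(\one_B)\in\{0,2\}$, so
it contributes at least $w_e/4$. The symmetric difference therefore has weight at
most $8D(x^0)^2$.
\end{proof}

\subsection{The average local move}
We now test the stopping condition on the directions of Lemma~\ref{lem:exchange}.
Up to small errors, the regions gain $3/64$, the compensating changes cost at most
$2/64$, and the first-order term is nonnegative.

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Assume \eqref{eq:fail}. Let $\sigma$ be $+1$ on $V_0\cap B$ and $-1$ on
$V_0\setminus B$. By Lemma~\ref{lem:half}, we have $|W_0-1|\le512\eps$, and the
defective weight is at most $512\eps\le1000\eps W_0$. Take the weights given by
Definition~\ref{def:list}.

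For each nonzero $q$ of positive weight, form a triple
$(K_i,o_i,\lambda_i)=(\operatorname{supp}q,o(q),\lambda_q)$. Add singleton sets
with $o_i=0$ and suitable weights until $\sum_i\lambda_i\one_{K_i}=\one$ on all of
$V$. The sets are nonempty, so $\sum_i\lambda_i\le n$. Let $\kappa_e\in[0,1]$ be
the total weight of the indices that capture $e$. It vanishes outside
$H_0\cap\partial B$. With $\Gamma=\sum_ew_e\kappa_e$ and $D=D(x)$, we have
\begin{equation}\label{eq:numbers}
 \Gamma\ge0.989,\qquad W_0-\Gamma\le0.011,\qquad D\le0.001.
\end{equation}

Apply Lemma~\ref{lem:exchange}, and put
\[
 h=\one_B-x,\qquad a_i=\tfrac12(\one_{K_i}+\theta_i),\qquad h^i=a_i\circ h.
\]
Then $a_i\in[0,1]^V$, $\sum_i\lambda_ia_i=\one$, and $x+h^i\in B(M)$. Each
objective in Step~3 is at most $\Psi$. At termination its maximum is therefore at
most $\Psi(x)+2\eta$. Expanding it at $x+h^i$ gives
\[
 \nabla\Psi(x)^\top h^i-\tfrac14\|s(h^i)\|^2
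 +\tfrac3{16}\bigl(\ip{t(h^i)}{o_i}-\tfrac14\|o_i\|^2\bigr)\le2\eta.
\]
Multiplying by $\lambda_i$ and summing yields
\begin{equation}\label{eq:average}
 \nabla\Psi(x)^\top h-\tfrac14\Sigma_1+\tfrac3{16}\Sigma_2\le2n\eta\le\eps,
\end{equation}
where
\[
 \Sigma_1=\sum_i\lambda_i\|s(h^i)\|^2,\qquad
 \Sigma_2=\sum_i\lambda_i\bigl(\ip{t(h^i)}{o_i}-\tfrac14\|o_i\|^2\bigr).
\]

\emph{The first-order term.} Concavity and \eqref{eq:fail} give
$\nabla G(x)^\top h\ge G(B)-G(x)>-\eps$. Since $\|t(\one_B)\|=1$ and
$\|t(x)\|\le D$,
\[
 \nabla\Psi(x)^\top h\ge-\eps+\tfrac38\ip{t(x)}{t(\one_B)-t(x)}
 \ge-\eps-\tfrac38(D+D^2)\ge-0.001.
\]

\emph{The cost $\Sigma_1$.} We write $s_e(h^i)=m_{ie}+m'_{ie}$, with a main term
and an error term. For $e\notin\partial B$, take $m_{ie}=0$. On such an edge, the
two values of $h$ do not have opposite signs. Hence $|m'_{ie}|\le|s_e(h)|$ and
$\sum_i\lambda_i|m'_{ie}|=|s_e(h)|$, so $\sum_i\lambda_i(m'_{ie})^2\le s_e(h)^2$.

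For $e\in\partial B$, with endpoints $u\in B$ and $v\notin B$, take
\[
 m_{ie}=\tfrac12\bigl(a_i(u)-a_i(v)\bigr),\qquad
 m'_{ie}=a_i(u)(\tfrac12-x_u)+a_i(v)(\tfrac12-x_v).
\]
Then $\sum_i\lambda_i(m'_{ie})^2\le2(x_u-\frac12)^2+2(x_v-\frac12)^2$. By
\eqref{eq:edgeD}, the two cases together give
\[
 \sum_{e,i}w_e\lambda_i(m'_{ie})^2\le D^2.
\]
For the main term on this edge, let $\chi_i=\one_{K_i}(u)-\one_{K_i}(v)$. Since
$\chi_i\in\{0,\pm1\}$ and $\theta_i\in[0,1]^V$,
\[
 16m_{ie}^2=\bigl(\chi_i+\theta_i(u)-\theta_i(v)\bigr)^2
 \le3|\chi_i|+\theta_i(u)+\theta_i(v).
\]
A set that captures $e$ contains both endpoints, so
$\sum_i\lambda_i|\chi_i|\le2(1-\kappa_e)$. Summing over $\partial B$, which has
weight one, we get
\[
 \sum_{e,i}w_e\lambda_im_{ie}^2\le\tfrac18+\tfrac38(1-\Gamma)\le0.36^2.
\]
The triangle inequality now gives $\Sigma_1\le(0.36+D)^2<0.131$.

\emph{The gain $\Sigma_2$.} Suppose that $i$ captures $e$, with endpoints $u\in B$
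and $v\notin B$. Then $a_i(u),a_i(v)\ge1/2$ and $h_u\ge0\ge h_v$. For either
orientation of $e$,
\[
 (o_i)_e\,t_e(h^i)=h^i_u-h^i_v\ge\tfrac12(h_u-h_v)\ge\tfrac12-\tfrac12|t_e(x)|.
\]
The pair $(i,e)$ thus contributes at least
$w_e\lambda_i(\frac14-\frac12|t_e(x)|)$ to $\Sigma_2$. Any other pair with
$(o_i)_e\ne0$ contributes at least $-\frac94w_e\lambda_i$, because
$|t_e(h^i)|\le2$. Such pairs occur only for $e\in H_0$, and their $\lambda$-weight
on $e$ is at most $1-\kappa_e$. Cauchy--Schwarz gives
$\sum_{e\in\partial B}w_e|t_e(x)|\le D$. By \eqref{eq:numbers},
\[
 \Sigma_2\ge\tfrac14\Gamma-\tfrac12D-\tfrac94(W_0-\Gamma)\ge0.222.
\]

The left side of \eqref{eq:average} is therefore at least
$-0.001-\frac14(0.131)+\frac3{16}(0.222)>0.007$. This contradicts
$\eps\le10^{-8}$.
\end{proof}

\subsection{A polynomial list from random walks}
It remains to build complete lists. Assume $W_0>0$, rescale so that $W_0=1$, and
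put $N=|V_0|\ge2$. Give each vertex the measure
\[
 \mu_v=\frac1N+\sum_{u:uv\in H_0}w_{uv},\qquad\text{so that }\mu(V_0)=3.
\]
For $K\subseteq V_0$, let $P_K$ be the stochastic matrix on $K$ with off-diagonal
entries $w_{uv}/(2\mu_u)$, where nonedges have weight zero. Obtain $J_K$ from
$P_K$ by negating the off-diagonal entries. Both matrices are self-adjoint for
$\ip{g}{g'}_\mu=\sum_{v\in K}\mu_vg_vg'_v$. With sums over the edges inside $K$,
\begin{equation}\label{eq:forms}
 \ip{g}{(I-P_K)g}_\mu=\tfrac12\sum w_{uv}(g_u-g_v)^2,\qquad
 \ip{g}{(I-J_K)g}_\mu=\tfrac12\sum w_{uv}(g_u+g_v)^2.
\end{equation}
Both forms lie between zero and $\|g\|_\mu^2$, so both spectra lie in $[0,1]$.
Write $P=P_{V_0}$ and $J=J_{V_0}$.

A walk that avoids defective edges reveals the relative sign of its endpoints
through its parity. For some length $O(\log N)$, walks from adjacent vertices also
end in nearly the same distribution, on average over the edges. This length is the
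source of the logarithm in the theorem.

\begin{lemma}\label{lem:short}
Let $T=\lceil120000\ln N\rceil$. A $1/(600T)$-complete list can be constructed in
polynomial time.
\end{lemma}
\begin{proof}
For $0\le j<T$, $a\in V_0$, and $\tau\in(0,1)$, define
\[
 q^{j,a,\tau}_u=
 \begin{cases}\sign J^j(u,a)&\text{if }|J^j(u,a)|>\tau,\\0&\text{otherwise.}\end{cases}
\]
The list consists of these vectors and their negatives. It has at most $2TN^2$
nonzero members.

We first select the length $j$. Let $p^j_u=P^j(u,\cdot)$. Let $\mathcal H_j$ be the
$\mu$-weighted sum of the entropies of the $p^j_u$, in natural units. Then
$\mathcal H_0=0$ and $\mathcal H_T\le3\ln N$. The measure $\mu$ is stationary, and
$p^{j+1}_u=\sum_vP(u,v)p^j_v$. Also $\mu_uP(u,u)\ge\sum_{v\ne u}w_{uv}/2$. Writing
$\KL$ for relative entropy and $\TV$ for total variation distance, we obtain
\begin{align*}
 \mathcal H_{j+1}-\mathcal H_j
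 &=\sum_{u,v}\mu_uP(u,v)\KL(p^j_v\,\|\,p^{j+1}_u)\\
 &\ge\sum_u\sum_{v\ne u}\frac{w_{uv}}2
   \bigl[\KL(p^j_v\,\|\,p^{j+1}_u)+\KL(p^j_u\,\|\,p^{j+1}_u)\bigr]\\
 &\ge\sum_{uv\in H_0}w_{uv}\TV(p^j_u,p^j_v)^2.
\end{align*}
The last step uses Pinsker's inequality $\KL\ge2\TV^2$ and the triangle inequality.
By telescoping and Cauchy--Schwarz, some $j<T$ satisfies
\begin{equation}\label{eq:tv}
 \sum_{uv\in H_0}w_{uv}\TV(p^j_u,p^j_v)\le\sqrt{\frac{3\ln N}{T}}\le\frac1{200}.
\end{equation}

Fix this $j$, and let $\sigma$ have defective weight at most $\delta=1/(600T)$.
Define $\lambda_q$ as the sum over $a$ of the Lebesgue measure of
$\{\tau:\sigma_aq^{j,a,\tau}=q\}$. For every $u$,
\[
 \sum_q\lambda_q|q_u|=\sum_a|J^j(u,a)|\le1.
\]

Let $\pi_u(a)$ be the probability that the $j$-step walk from $u$ traverses a
defective edge and ends at $a$. Put $\pi_u=\sum_a\pi_u(a)$. Stationarity and a
union bound give $\sum_u\mu_u\pi_u\le j\delta$. Each trajectory from $u$ to $a$
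contributes its probability to $J^j(u,a)$, with a factor $-1$ for every edge
traversal. If it uses no defective edge, the product of these factors is
$\sigma_u\sigma_a$. Therefore
\[
 b_u(a):=\sigma_u\sigma_aJ^j(u,a)\ge p^j_u(a)-2\pi_u(a).
\]
The signed set $\sigma_aq^{j,a,\tau}$ agrees with $\sigma$ at $u$ exactly when
$b_u(a)>\tau$. A nondefective edge $uv$ is thus captured with total weight at least
\[
 \sum_a\min\{b_u(a),b_v(a)\}\ge1-\TV(p^j_u,p^j_v)-2\pi_u-2\pi_v.
\]
Sum over these edges and use \eqref{eq:tv}. The captured weight is at least
$1-\delta-1/200-2T\delta\ge0.99$.
\end{proof}

\subsection{A longer list from a spectral decomposition}
To tolerate a constant defective weight, we cut the graph into parts with few large
eigenvalues and search each part separately. This is the method of~\cite{ABS15}. We
give the proof because our graph need not be regular.

\begin{lemma}\label{lem:long}
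For every integer $k\ge1$, a $10^{-12}k^{-3}$-complete list can be constructed in
time $2^{O(N^{1/k})}$ times a polynomial in $k$ and the input length.
\end{lemma}
\begin{proof}
Put
\[
 R=(3N)^{1/(2k)},\qquad\phi=\frac1{2400k},\qquad
 T=\lceil\phi^{-2}\ln3N\rceil,\qquad\gamma=10^{-8}k^{-3}.
\]
Start with the single part $V_0$. While some part $K$ has $\tr(P_K^{2T})>4R$, split
it as follows.

Choose $a\in K$ with $P_K^{2T}(a,a)/\mu_a>4R/\mu(K)$, and set
$g=(P_K)^T\one_{\{a\}}/\mu_a$, using the $T$th power of $P_K$. Then $g\ge0$,
$\sum_v\mu_vg_v=1$, and $\|g\|_\mu^2>4R/\mu(K)$. The numbers $m_j=P_K^j(a,a)$ are
the moments of a probability measure on $[0,1]$, and $m_{2T}\ge1/(3N)$. Jensen's
inequality gives $m_{2T+1}\ge m_{2T}^{1+1/(2T)}$. By \eqref{eq:forms},
\[
 \sum w_{uv}(g_u-g_v)^2=2\Bigl(1-\frac{m_{2T+1}}{m_{2T}}\Bigr)\|g\|_\mu^2
 \le\frac{\ln3N}{T}\|g\|_\mu^2\le\phi^2\|g\|_\mu^2.
\]
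Let $y=\max\{g-\|g\|_\mu^2/4,\,0\}$ coordinatewise. By Markov's inequality, its
support has measure less than $\mu(K)/R$. From
$y_v^2\ge g_v^2-g_v\|g\|_\mu^2/2$ we get $\|y\|_\mu^2\ge\|g\|_\mu^2/2$. Truncation
does not increase differences, so
\[
 \sum w_{uv}|y_u^2-y_v^2|
 \le\Bigl(\sum w_{uv}(y_u-y_v)^2\Bigr)^{1/2}
    \Bigl(\sum w_{uv}(y_u+y_v)^2\Bigr)^{1/2}
 \le2\phi\|y\|_\mu^2.
\]
Integrating over $\tau>0$ shows that some nonempty level set $X=\{v:y_v^2>\tau\}$
has $w(X,K\setminus X)\le2\phi\mu(X)$. Replace $K$ by $X$ and $K\setminus X$.

There are fewer than $N$ splits. All parts have measure in $[1/N,3]$, and
$\mu(X)<\mu(K)/R$. Hence each vertex belongs to the set $X$ in at most $2k$ splits.
The edges between final parts weigh at most $2\phi\cdot2k\cdot3=1/200$.

For a final part $K$, entrywise comparison gives
$\tr(J_K^{2T})\le\tr(P_K^{2T})\le4R$. Since $T\le6\cdot10^6k^2\ln3N$, we have
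$(1-2\gamma)^{2T}\ge e^{-8\gamma T}\ge1/R$. So $J_K$ has at most $4R^2$ eigenvalues
that are at least $1-2\gamma$.

A symmetric matrix can be diagonalized to inverse-polynomial accuracy in
deterministic polynomial time~\cite{PC99}. After rational Gram--Schmidt
orthogonalization, this gives a self-adjoint $\widetilde J_K\preceq I$ with a
rational eigenbasis, within $10^{-4}\gamma$ of $J_K$ in operator norm. Let $E_K$ be
the span of its eigenvectors with eigenvalue at least $1-\gamma$. Then
$\dim E_K\le4R^2=O(N^{1/k})$. Apply Lemma~\ref{lem:tools}(iii) in $E_K$ with radius
$\sqrt{\mu(K)}$ and $\kappa=10^{-2}$. For each resulting point, put its vector of
signs in the list, extended by zero outside $K$.

Let $\sigma$ have defective weight at most $\delta=10^{-4}\gamma$. By
\eqref{eq:forms},
\[
 \sum_K\operatorname{dist}_\mu(\sigma|_K,E_K)^2
 \le\frac1\gamma\sum_K\ip{\sigma|_K}{(I-\widetilde J_K)\sigma|_K}_\mu
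 \le\frac{2\delta}{\gamma}+3\cdot10^{-4}=5\cdot10^{-4}.
\]
In each part, choose the net point $y^K$ nearest to the projection of $\sigma|_K$.
Then $\sum_K\|\sigma|_K-y^K\|_\mu^2\le8\cdot10^{-4}$. The vertices where the sign
of $y^K$ differs from $\sigma$ therefore have total measure at most
$8\cdot10^{-4}$. The same bound holds for the weight of their incident edges. The
chosen sign vectors have disjoint supports, so we may give each weight one. They
capture at least $1-1/200-\delta-8\cdot10^{-4}\ge0.99$.
\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:main}]
Delete the edges that join two matroid loops, since no basis covers them. If no
edge remains, every basis is optimal. Otherwise some basis covers the heaviest
edge, so $\OPT\ge W/n^2$.

For (a), take $\eps=10^{-15}/\lceil\log2r\rceil$ and use Lemma~\ref{lem:short}. For
(b), take $\eps=10^{-15}/k^3$ and use Lemma~\ref{lem:long}. Because $N\le4r$, the
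list is $1000\eps$-complete in both cases. Run Algorithm~1 with
$\eta=\eps W/(10n^3)$. This takes the stated time. For an optimal basis $B$,
Proposition~\ref{prop:search}, equation~\eqref{eq:GB}, and $\cut(B)\le f(B)$ give
\begin{equation}\label{eq:final}
 f(S)\ge f(B)-\Bigl(\frac14-\eps\Bigr)\cut(B)-\frac{\eps W}{2n^2}
 \ge\Bigl(\frac34+\frac\eps2\Bigr)\OPT.
\end{equation}
Finally, $\eps/2$ is at least $c/\log2r$ in (a) and at least $c/k^3$ in (b).
\end{proof}

The linear term $\ell$ played no role in the local search, so the argument also
applies to cuts.

\begin{corollary}[Max-Cut over bases]\label{cor:cut}
Maximizing $\cut(B)$ over the bases of a matroid admits the deterministic ratios
$1/2+c/\log2r$ and $1/2+c/k^3$, in the respective times of
Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Delete the edges that no basis cuts. They can be identified by maximizing
$\pm(z_u-z_v)$ greedily. If any edge remains, an optimal basis $B$ has
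$\cut(B)\ge W/n^2$. Choose $\ell$ so that $F=\cut/2$ on sets, and use the same
$\eps$ and $\eta$ as above. Proposition~\ref{prop:search} gives
$\cut(S)/2\ge(1/4+\eps/2)\cut(B)$.
\end{proof}

\section{Covariance rank and valid inequalities}\label{sec:rank}
We return to the pointwise setting of \eqref{eq:old}. The lift $\cR(M)$
of~\cite{Rez26a} consists of the pairs $(x,Y)$ with $x\in B(M)$, $Y$ symmetric,
$Y\succeq xx^\top$, and
\[
 Y_{vv}=x_v,\qquad Y_{\cdot v}\in x_vB(M),\qquad
 x-Y_{\cdot v}\in(1-x_v)B(M)\qquad(v\in V).
\]
In particular, the entries of $Y$ are nonnegative. The lifted coverage and cut
values are
\[
 U(x,Y)=\sum_{uv\in H}w_{uv}(x_u+x_v-Y_{uv}),\qquad
 \Lambda(x,Y)=\sum_{uv\in H}w_{uv}(x_u+x_v-2Y_{uv}).
\]
Thus $\Lambda\le U$ on $\cR(M)$. A linear inequality is \emph{valid} if
$(\one_B,\one_B\one_B^\top)$ satisfies it for every basis $B$.

For large $d$, Theorem~\ref{thm:main} supplies a valid bound on the objective. For
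small $d$, we can afford to search $\lceil\sqrt d\,\rceil$ directions at once.

\begin{theorem}[Pointwise rounding or separation]\label{thm:rank}
Let $(x,Y)\in\cR(M)$ be rational, with $d=\rank(Y-xx^\top)\ge1$. A deterministic
polynomial-time algorithm returns either a valid rational inequality violated by
$(x,Y)$ or a basis $S$ with
\[
 f(S)\ge\left(\frac34+\frac{c}{\min\{\sqrt d,\log2r\}}\right)U(x,Y).
\]
When $\sqrt d\le\lceil\log2r\rceil$, the factor can be taken to be
$3/4+1/(32\sqrt d)$.
\end{theorem}
\begin{proof}
Suppose first that $\sqrt d>\lceil\log2r\rceil$. Compute $S$ by
Theorem~\ref{thm:main}(a). By \eqref{eq:final}, the inequality
$(3/4+\eps/2)U\le f(S)$ is valid. Return it if $(x,Y)$ violates it, and return $S$
otherwise.

Now let $\sqrt d\le\lceil\log2r\rceil$. It suffices to prove the last assertion.
Edges between matroid loops contribute nothing to $U(x,Y)$, so we delete them. If
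none remain, any basis suffices. If $U(x,Y)<W/n^2$, return a basis covering the
heaviest edge. Assume from now on that $U(x,Y)\ge W/n^2$.

Let $y_1,\ldots,y_p$ be a rational orthogonal basis of the image under $t$ of the
column space of $Y$. Then $p\le d+1$. Define vectors $b_i$ by
$b_i^\top z=\ip{t(z)}{y_i}$, and linear forms on matrices by
$Q_i(Y')=b_i^\top Y'b_i/\|y_i\|^2$. Write $Y=\sum_jz_jz_j^\top$ with each $z_j$ in
its column space. Parseval's identity gives
\[
 \sum_{i=1}^pQ_i(Y)=\sum_j\|t(z_j)\|^2=\Lambda(x,Y).
\]
Keep the $m=\min\{p,\lceil\sqrt d\,\rceil\}$ indices with the largest $Q_i(Y)$. Let
$Q$ be the sum of their forms, and let $E$ be the span of their vectors $y_i$.
Since $d+1\le2d$,
\begin{equation}\label{eq:Q}
 Q(Y)\ge\frac{\Lambda(x,Y)}{2\sqrt d}.
\end{equation}

Put $\eta=W/(64n^3)$. Apply Lemma~\ref{lem:tools}(iii) in $E$ with $\kappa=1/2$,
for every squared radius $W2^{-j}\ge\eta$ with $j\ge0$. Include the zero vector.
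There are polynomially many points, because $m\le\lceil\log2r\rceil$. For each
point $y$, compute an $\eta$-maximizer of
\[
 \Phi_y(z)=G(z)+\tfrac12\ip{t(z)}{y}-\tfrac14\|y\|^2
 =F(z)-\tfrac14\|t(z)-y\|^2.
\]
Round all these maximizers, and let $S$ be the best basis obtained.

Take any basis $B$, and let $\zeta$ be the orthogonal projection of $t(\one_B)$
onto $E$. Then $\|\zeta\|^2=Q(\one_B\one_B^\top)\le W$. For $y\in E$,
\[
 f(S)+\eta\ge\Phi_y(\one_B)=G(B)+\tfrac14\|\zeta\|^2-\tfrac14\|\zeta-y\|^2.
\]
If $\|\zeta\|^2\ge\eta$, one of the squared radii lies between $\|\zeta\|^2$ and
$2\|\zeta\|^2$. Some listed $y$ then has $\|\zeta-y\|^2\le\|\zeta\|^2/2$. If
$\|\zeta\|^2<\eta$, use $y=0$. In both cases
$f(S)+2\eta\ge G(B)+\|\zeta\|^2/8$. By \eqref{eq:GB}, the inequality
\begin{equation}\label{eq:valid}
 U-\tfrac14\Lambda+\tfrac18Q\le f(S)+2\eta
\end{equation}
is therefore valid. Return it if $(x,Y)$ violates it. Otherwise, \eqref{eq:Q} and
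$\Lambda\le U$ give
\[
 f(S)+2\eta\ge U(x,Y)-\Bigl(\frac14-\frac1{16\sqrt d}\Bigr)\Lambda(x,Y)
 \ge\Bigl(\frac34+\frac1{16\sqrt d}\Bigr)U(x,Y).
\]
Since $2\eta\le U(x,Y)/(32n)\le U(x,Y)/(32\sqrt d)$, the basis $S$ has the required
value.
\end{proof}

If $(x,Y)$ consists of the moments of a distribution over bases, it violates no
valid inequality, and the algorithm always rounds. The points
of~\cite[Theorem~5.1]{Rez26a} have $\OPT=(3/4+1/(4d))U(x,Y)$. For large $d$, the
algorithm must therefore separate them, and it does so using only the independence
oracle to access the matroid.

\section{Conclusion}
Edge coverage under any matroid can be approximated within $3/4+\Omega(1/\log r)$
in deterministic polynomial time. A fixed ratio above $3/4$ is attainable in time
subexponential in the rank. The gain $1/(4d)$ is sharp for the conditional lift,
but it rises to order $1/\min\{\sqrt d,\log r\}$ once separation is allowed.

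The local search itself loses only a constant. The logarithm comes from the list,
whose construction involves no matroid. By Proposition~\ref{prop:search}, any
polynomial-time construction of $\delta$-complete lists would give the ratio
$3/4+\Omega(\delta)$. We have not determined the best such $\delta$, or the best
gain achievable in polynomial time.

\end{document}
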